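\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{ex}[lemma]{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Short Proof of Norm Convergence for Projection and
       Reflection Methods in Hilbert Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Borwein, Sims and Tam on norm
convergence of the Douglas--Rachford method for a Hilbert lattice cone and an
affine subspace of finite codimension. The main step splits the iterates into a
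decreasing sequence and a sequence in a finite dimensional sublattice. The same
proof covers alternating projections.
\end{abstract}

\section{Introduction}

In a \emph{convex feasibility problem} one is given two closed convex subsets of
a Hilbert space and seeks a common point. When such a point exists, both the
\emph{method of alternating projections} and the \emph{Douglas--Rachford method}
converge weakly \cite{Br65,LM79}. Neither need converge in norm, even for a
hyperplane and a closed convex cone. This was shown by Hundal \cite{H04} for the
first method, and recently by B\`ui, Luo and Wang \cite{BLW26} for the second.

More can be said for the \emph{moment problem}, in which the sets are the
positive cone $S$ of a Hilbert lattice and a closed affine subspace $A$ whose
normal space $M:=(A-A)^\perp$ is finite dimensional. Bauschke and Borwein
\cite{BaB93} proved norm convergence of alternating projections in three
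situations: when $M\cap S=\{0\}$, when the projection onto $M$ satisfies a
positivity condition, and when $A$ is a hyperplane. The main theorem of Borwein,
Sims and Tam \cite[Th.~3.12]{BST15} is the corresponding result for the
Douglas--Rachford method. Battistoni and Miglierina \cite{BM24} later added
further cases for alternating projections, with $A$ linear.

Each step of either method takes the positive part of the current point and adds
a correction from $M$. In the positivity case, the proof in \cite{BST15} follows
the signs of these corrections, using a point of $A$ built from two consecutive
iterates. The hyperplane case is then deduced from the other two, as it is in
\cite{BaB93}. The sign analysis depends on the method, and is carried out
separately for each.

\begin{quote}
Our aim is to prove the theorem without examining the corrections. We feed the
same corrections into a second sequence, which stays in a finite dimensional
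sublattice. They cancel from the difference of the two sequences, and this
difference decreases.
\end{quote}

This comparison (Lemma~\ref{lem:compare}) settles the positivity case and the
hyperplane case directly, for both methods at once. The use of monotone sequences
to obtain norm convergence comes from \cite{BaB93,BST15}, and our treatment of the
case $M\cap S=\{0\}$ is a condensed form of \cite[Lem.~3.6]{BST15}. Comparing two
solutions driven by the same input is a familiar device for Lindley's recursion
in queueing theory \cite{Li52,Lo62}; we have not seen it applied to the present
problem.

Section~\ref{sec:prelim} collects the standard facts we need, and
Section~\ref{sec:main} contains the proofs. The examples of
Section~\ref{sec:examples} indicate how far the argument reaches.

\section{Preliminaries}\label{sec:prelim}

Let $\HH$ be a real \emph{Hilbert lattice}, that is, a Hilbert space which is
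also a vector lattice, and in which $|x|\leq|y|$ implies $\|x\|\leq\|y\|$. Its
positive cone, which is closed and convex, is denoted by $S$. We write
$x^+:=x\vee0$ and $x^-:=(-x)\vee0$, so that $x=x^+-x^-$ and $|x|=x^++x^-$.
Vectors $x,y$ are \emph{disjoint} if $|x|\wedge|y|=0$; for instance, $x^+$ and
$x^-$ are disjoint. A \emph{sublattice} is a linear subspace $L$ such that
$m^+\in L$ whenever $m\in L$.

For a nonempty closed convex set $C$, let $P_C$ be the nearest point
\emph{projection} and $R_C:=2P_C-I$ the \emph{reflection}. Both are nonexpansive
\cite[Ch.~4]{BaC11}.

\begin{fact}[Hilbert lattices]\label{fact:lattice}\leavevmode
\begin{enumerate}[(a)]
 \item $\langle u,v\rangle\geq0$ for $u,v\in S$. For $x\in\HH$, $P_Sx=x^+$ and
       $R_Sx=|x|$.
 \item If $m\leq x$, then $0\leq x^+-m^+\leq x-m$.
 \item A norm bounded monotone sequence in $S$ converges in norm.
 \item The span of pairwise disjoint vectors $u_1,\dots,u_k\in S$ is a sublattice.
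\end{enumerate}
\end{fact}
\begin{proof}
These are well known, and we recall the reasons.
(a) Expanding $\|u-v\|^2\leq\|u+v\|^2$ and $\|x^+-x^-\|^2=\|x^++x^-\|^2$ gives
$\langle u,v\rangle\geq0$ and $\langle x^+,x^-\rangle=0$. Hence
$\langle x-x^+,u-x^+\rangle\leq0$ for all $u\in S$, which characterizes $P_Sx$.
(b) The two inequalities say that $m^+\leq x^+$ and $x^-\leq m^-$.
(c) If $0\leq u\leq v$, then $\|v-u\|^2\leq\|v\|^2-\|u\|^2$ by (a). The norms of
the terms converge monotonically, so the sequence is Cauchy.
(d) By disjointness, $(\sum_i\alpha_iu_i)^+=\sum_i\alpha_i^+u_i$.
\end{proof}

As in \cite{BST15}, we start from the classical weak convergence theorems.

\begin{fact}[Weak convergence]\label{fact:weak}
From any initial point in a Hilbert space:
\begin{enumerate}[(a)]
 \item If $N$ is a nonexpansive self-map of the space with a fixed point, and
       $0<c<1$, then the iterates of $cI+(1-c)N$ converge weakly to a fixed point
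       of $N$.
 \item If $C,D$ are closed convex sets with $C\cap D\neq\emptyset$, then the
       iterates of $P_DP_C$ converge weakly to a point of $C\cap D$.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite{O67} for (a) and \cite{Br65} for (b), or \cite[Ch.~5]{BaC11} for both.
\end{proof}

\section{Sufficient Conditions for Norm Convergence}\label{sec:main}

From now on, $A\subseteq\HH$ is a closed affine subspace of finite codimension
with $S\cap A\neq\emptyset$, and $Q$ is the orthogonal projection onto the finite
dimensional space $M:=(A-A)^\perp$. Fix $z\in S\cap A$. Then $A=\{x:Qx=Qz\}$ and
$P_Ax=x+Q(z-x)$. Given $x_0\in\HH$, the \emph{Douglas--Rachford sequence} is
\begin{equation}\label{eq:DR}
 x_{n+1}:=\tfrac12(x_n+R_AR_Sx_n)=x_n^++Q(z-|x_n|),
\end{equation}
and the \emph{von Neumann sequence} is
\begin{equation}\label{eq:VN}
 x_{n+1}:=P_AP_Sx_n=x_n^++Q(z-x_n^+).
\end{equation}
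Both converge weakly, by Fact~\ref{fact:weak}, and both satisfy
$x_{n+1}-x_n^+\in M$. Norm convergence will follow from these two properties
alone.

\begin{lemma}[Comparison]\label{lem:compare}
Let $L$ be a finite dimensional sublattice of $\HH$. If a sequence
$(x_n)_{n=0}^\infty$ converges weakly and $q_n:=x_{n+1}-x_n^+\in L$ for all $n$,
then $(x_n)$ converges in norm.
\end{lemma}
\begin{proof}
Define a sequence in $L$ by $m_1:=q_0$ and $m_{n+1}:=m_n^++q_n$, and put
$d_n:=x_n-m_n$. Then $d_1=x_0^+\geq0$. Whenever $d_n\geq0$,
Fact~\ref{fact:lattice}(b) gives
\[
 0\leq d_{n+1}=x_n^+-m_n^+\leq d_n.
\]
So $(d_n)$ decreases in $S$, and converges in norm by
Fact~\ref{fact:lattice}(c). Therefore $m_n=x_n-d_n$ converges weakly, and hence
in norm because $\dim L<\infty$. Thus $x_n=d_n+m_n$ converges in norm.
\end{proof}

The second lemma deals with the case $M\cap S=\{0\}$. Since $x+x^-=x^+$, it
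applies to \eqref{eq:DR} and \eqref{eq:VN} with $s=1$.

\begin{lemma}[Summable negative parts]\label{lem:sum}
Suppose $M\cap S=\{0\}$ and $s>0$. If a sequence $(x_n)_{n=0}^\infty$ is bounded
and $x_{n+1}-x_n-sx_n^-\in M$ for all $n$, then the series $\sum_nx_n^-$ and the
sequence $((I-Q)x_n)$ converge in norm.
\end{lemma}
\begin{proof}
The unit sphere of $M$ is compact and misses the closed cone $S$, so there is
$\delta>0$ with $\delta\|m\|\leq\dist(m,S)$ for all $m\in M$. Put
$\sigma_n:=s\sum_{k<n}x_k^-\in S$ and $m_n:=\sigma_n-(x_n-x_0)\in M$. Then
\[
 \delta\|m_n\|\leq\|m_n-\sigma_n\|=\|x_n-x_0\|.
\]
Hence $(m_n)$ is bounded, and so is the increasing sequence $(\sigma_n)$, which
therefore converges by Fact~\ref{fact:lattice}(c). Finally,
$(I-Q)x_n=(I-Q)(x_0+\sigma_n)$.
\end{proof}

We can now prove \cite[Th.~3.12]{BST15}, together with its companion
\cite[Th.~3.13]{BST15}.

\begin{theorem}[Douglas--Rachford and von Neumann sequences]\label{th:main}
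Let $S$ be the positive cone of a Hilbert lattice $\HH$, let $A$ be a closed
affine subspace of finite codimension which meets $S$, and let $Q$ be the
orthogonal projection onto $M=(A-A)^\perp$. Assume one of the following:
\begin{enumerate}[(a)]
 \item $M\cap S=\{0\}$.
 \item $Q(S)\subseteq S\cup(-S)$.
 \item $A$ has codimension $1$.
\end{enumerate}
Then, for every $x_0\in\HH$, the Douglas--Rachford sequence converges in norm to
a point $x$ with $x^+\in S\cap A$, and the von Neumann sequence converges in norm
to a point of $S\cap A$.
\end{theorem}
\begin{proof}
Let $(x_n)$ be either sequence. It converges weakly, so it is bounded and
$(Qx_n)$ converges in norm. Under (a), Lemma~\ref{lem:sum} shows that
$((I-Q)x_n)$ does too. Under (b) or (c), it suffices by Lemma~\ref{lem:compare}
to find a finite dimensional sublattice $L\supseteq M$.

(b) Take $L:=M$. If $u\in S$ and $Qu\in-S$, then
$\|Qu\|^2=\langle u,Qu\rangle\leq0$. So in fact $Q(S)\subseteq S$, that is, $Q$
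preserves order. For $m\in M$ we obtain $Q(m^+)\geq(Qm)\vee0=m^+$, whence
$\|Q(m^+)\|\geq\|m^+\|$. As $Q$ is an orthogonal projection, this forces
$m^+\in M$.

(c) Write $M=\mathbb Rv$ and take $L:=\spn\{v^+,v^-\}$, which is a sublattice by
Fact~\ref{fact:lattice}(d).

It remains to identify the limits. By Fact~\ref{fact:weak}, the von Neumann limit
lies in $S\cap A$, and the Douglas--Rachford limit satisfies $x=x^++Q(z-|x|)$.
Applying $Q$ gives $Qz=Q(x-x^++|x|)=Q(x^+)$, so $x^+\in S\cap A$.
\end{proof}

\begin{remark}[On condition (b)]
For Douglas--Rachford sequences, \cite{BST15} assumes both $Q(S)\subseteq S$ and
$Q(A-S)\subseteq S\cup(-S)$. The first of these implies (b), so the second is not
needed. That the range of a positive orthogonal projection is a sublattice is a
special case of a classical fact; see \cite[Sec.~III.11]{S74}.
\end{remark}

The same two lemmas cover the relaxations considered in \cite[Th.~3.15]{BST15}.
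For $a,b,c\in{[0,1[}$, the \emph{relaxed Douglas--Rachford sequence} is given by
$x_{n+1}:=cx_n+(1-c)Nx_n$, where
\[
 N:=\bigl(bI+(1-b)R_A\bigr)\bigl(aI+(1-a)R_S\bigr)
\]
is nonexpansive and fixes $z$. The right-hand factor is $x\mapsto x+2(1-a)x^-$
and the left-hand factor is $y\mapsto y+2(1-b)Q(z-y)$. With $s:=2(1-a)(1-c)$ and
$t:=2(1-b)(1-c)$, we therefore have
\begin{equation}\label{eq:relaxed}
 x_{n+1}=x_n+sx_n^-+tQ\bigl(z-x_n-2(1-a)x_n^-\bigr).
\end{equation}

\begin{theorem}[Relaxed Douglas--Rachford sequences]\label{th:relaxed}
With $S,A,M,Q$ as above, every relaxed Douglas--Rachford sequence converges in
norm under any one of the following conditions:
\begin{enumerate}[(a)]
 \item $M\cap S=\{0\}$ and $(b,c)\neq(0,0)$.
 \item $Q(S)\subseteq S\cup(-S)$ and $s=t=1$.
 \item $A$ has codimension $1$ and $s=t=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The sequence is bounded, since $\|x_{n+1}-z\|\leq\|x_n-z\|$. By
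Lemma~\ref{lem:sum}, $((I-Q)x_n)$ converges and $x_n^-\to0$. By
\eqref{eq:relaxed}, the bounded sequence $u_n:=Q(x_n-z)$ then satisfies
$u_{n+1}-(1-t)u_n\to0$, so that $\limsup\|u_n\|\leq|1-t|\limsup\|u_n\|$. As
$0<t<2$, we conclude that $Qx_n\to Qz$.

(b), (c) If $c=0$, then $a=b=1/2$ and we have the von Neumann sequence. If $c>0$,
the sequence converges weakly by Fact~\ref{fact:weak}(a), and $s=1$ gives
$x_{n+1}-x_n^+\in M$. Apply Lemma~\ref{lem:compare} with the sublattice found in
the proof of Theorem~\ref{th:main}.
\end{proof}

\section{Examples}\label{sec:examples}

The proviso $(b,c)\neq(0,0)$ is absent from \cite[Th.~3.15(a)]{BST15}. Our first
example shows that it is necessary.

\begin{ex}[The excluded parameters]
Let $S:=\mathbb R^2_+$ and $A:=\{(\xi,\xi):\xi\in\mathbb R\}$, so that
$M=\mathbb R(1,-1)$ meets $S$ only at $0$. If $b=c=0$, then for every $a$ the
iteration acts on $S$ by exchanging the coordinates. Starting from $(1,0)$, it
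has period two.
\end{ex}

Conditions (b) and (c) served only to place $M$ inside a finite dimensional
sublattice. The conclusion of Theorem~\ref{th:main} therefore holds whenever this
can be done.

\begin{ex}[Disjoint and almost disjoint constraints]
Let $M=\spn\{v_1,\dots,v_k\}$.
\begin{enumerate}[(a)]
 \item If the $v_i$ are pairwise disjoint, then the vectors $v_i^+,v_i^-$ span a
       sublattice containing $M$.
 \item Suppose $\HH=\ell^2(\mathbb N)$ and the supports of the $v_i$ have finite
       pairwise intersections. Let $F$ be the union of these intersections, and
       obtain $w_i$ from $v_i$ by setting the coordinates in $F$ to zero. The
       vectors $w_i^+,w_i^-$ and the unit vectors $e_j$, $j\in F$, are pairwise
       disjoint, so they span a sublattice containing $M$.
\end{enumerate}
For von Neumann sequences with $A$ linear, (a) recovers \cite[Th.~3]{BM24}, and
(b) recovers \cite[Th.~4 \& Cor.~2]{BM24} without their sign hypotheses. Removing
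those hypotheses was proposed in \cite[Rem.~8]{BM24}.
\end{ex}

\begin{ex}[Beyond the two lemmas]\label{ex:limit}
In $L^2[0,1]$, let $M$ be the space of affine functions. Then $M\cap S\neq\{0\}$,
and any sublattice containing $M$ contains the linearly independent functions
$\xi\mapsto(\xi-r)^+$, $0<r<1$. So our argument does not cover this constraint of
codimension two.
\end{ex}

\section{Conclusion}

In each case of Theorem~\ref{th:main}, the iterates are the sum of a bounded
monotone sequence and a sequence in a fixed finite dimensional subspace, and this
turns weak convergence into norm convergence. We have not settled the conjectures
of \cite{BaB93} and \cite[Conj.~5.1]{BST15} for arbitrary finite codimension. As
Example~\ref{ex:limit} shows, they are not within reach of our two lemmas.

\end{document}
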